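# Oscillation of the random projection method for stochastic split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how often the iterates of the mini-batch random projection method can move before they settle. Let $J_\varepsilon$ be the largest number of non-overlapping time intervals over which the iterate moves by at least $\varepsilon$. For every consistent stochastic split feasibility problem in $\mathbb{R}^n$ with smoothness constant $L$, and step sizes at most $\overline\alpha<2/L$, we prove that $\int_0^\infty\varepsilon\,\mathbf{E}[J_\varepsilon]\,d\varepsilon=O(n^2\log(2n))R^2$. Here $R$ is the initial distance to the solution set, and the constant depends only on $\overline\alpha L$. No regularity is assumed. In particular, the trajectory has finite 2-variation. Examples show that the integrability condition is optimal already in the plane, and that a factor of order $n$ is necessary.

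## 1 Introduction

Let $A$ be a real $m\times n$ matrix, and let $\{C_i\}_{i\in\mathcal I}$ and $\{Q_j\}_{j\in\mathcal J}$ be possibly infinite families of closed convex subsets of $\mathbb R^n$ and $\mathbb R^m$. The stochastic split feasibility problem reads

$$\text{Find } x\in\cap_{i\in\mathcal I}C_i \text{ such that } Ax\in\cap_{j\in\mathcal J}Q_j. \tag{SSF}$$

Building on [4, 9, 10], Yen [16] introduced a mini-batch random projection method for (SSF). It converges almost surely, and linearly under linear regularity. As noted in [16], this regularity condition is restrictive. Without it there are rates for the residual, at the averaged iterate [16] and at the last iterate [15], but a small residual does not mean that the iterates have stopped moving. This leads to the following question: *if nothing is known about the sets or the sampling distributions, how many moves of each size can the iterates make?*

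Several related results are known. Gradient trajectories of convex functions have length at most $2^{O(n\log n)}R$ ([8, 3]; see also [2]). The random method has no such bound, since its expected length can be infinite (Example 4.1). For projections onto finitely many subspaces, the inequality of [6] controls the 2-variation, with a constant that depends on the number of subspaces. For stochastic quasi-Fejér sequences in compact spaces, [11] gives metastability bounds at each fixed accuracy. Finally, $L^2$-bounded martingales satisfy $\mathbf E[J_\varepsilon]=O(\varepsilon^{-2})$ and have finite $p$-variation for $p>2$ ([7, 13]), but the corresponding inequality fails for $p=2$ ([14]).

We show that the random projection method oscillates less than a general martingale: for consistent problems, the numbers $\varepsilon^2\mathbf E[J_\varepsilon]$ are *summable* over dyadic $\varepsilon$. Conversely, they can exceed any prescribed summable sequence. We have not found the upper bound in the literature, and its polynomial dependence on $n$ appears to be new even for deterministic gradient descent.

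Section 2 fixes the notation and proves a deterministic estimate for sequences in nested sets. Section 3 contains the main theorem, and Section 4 the lower bounds.

## 2 Problem formulation

We assume throughout that the solution set $S$ of (SSF) is nonempty. Fix $\beta>0$ and distributions $\mathcal P$ on $\mathcal I$ and $\mathcal Q$ on $\mathcal J$, with projections depending measurably on the index. As in [16], put

$$F(x,\omega,\theta)=\tfrac12\left[\|x-P_{C_\omega}(x)\|^2+\beta\|Ax-P_{Q_\theta}(Ax)\|^2\right],\qquad \mathcal F(x)=\mathbf E[F(x,\omega,\theta)],$$

and $L=1+\beta\|A\|^2$. The function $\mathcal F$ is convex and $0\le\mathcal F\le\frac L2\mathrm{dist}_S^2$, so it is continuous.

**Lemma 2.1.** *Let $0<\alpha\le\overline\alpha<2/L$, $\tau=2-\overline\alpha L$ and $x^+=x-\alpha\nabla_xF(x,\omega,\theta)$. For all $y\in\mathbb R^n$ and $z\in S$,*

$$\|x^+-y\|^2\le\|x-y\|^2+\frac{2\alpha}{\tau}F(y,\omega,\theta),\qquad \|x^+-z\|^2\le\|x-z\|^2-2\alpha\tau F(x,\omega,\theta).$$

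*Proof.* Put $Bx=(x,\sqrt\beta Ax)$, $M=C_\omega\times\sqrt\beta Q_\theta$ and $r(x)=Bx-P_M(Bx)$. Then $F=\frac12\|r\|^2$, $\nabla_xF=B^Tr$ and $\|B\|^2=L$. Since $\langle r(x),P_M(Bx)-P_M(By)\rangle\ge0$,

$$\|x^+-y\|^2-\|x-y\|^2\le-\alpha\tau\|r(x)\|^2+2\alpha\|r(x)\|\,\|r(y)\|.$$

Maximizing over $\|r(x)\|$ gives the first inequality, and $r(z)=0$ gives the second. □

For a finite or infinite sequence $z=(z_i)$, let $J_\varepsilon(z)$ be the supremum of the number of pairs $a_1<b_1\le a_2<b_2\le\cdots$ with $\|z_{b_l}-z_{a_l}\|\ge\varepsilon$ for all $l$. Define

$$\mathcal B(z)=\int_0^\infty2\varepsilon J_\varepsilon(z)\,d\varepsilon,\qquad V_2(z)^2=\sup_{k_0<k_1<\cdots}\sum_l\|z_{k_{l+1}}-z_{k_l}\|^2 .$$

**Lemma 2.2.** *(i) $V_2(z)^2\le\mathcal B(z)$ and $\sum_{s\in\mathbb Z}4^{-s}J_{2^{-s}}(z)\le\frac43\mathcal B(z)$.*

*(ii) Cut $z$ into consecutive pieces $z^t$. If every increment from $z^t$ to a later piece has norm at most $D_t$, then $\mathcal B(z)\le\sum_t(\mathcal B(z^t)+D_t^2)$. The same holds if $D_t$ instead bounds the increments from earlier pieces to $z^t$.*

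*Proof.* For (i), use $u^2=\int_0^u2\varepsilon\,d\varepsilon$ and the monotonicity of $J_\varepsilon$ in $\varepsilon$. For (ii), among non-overlapping pairs at most one leaves a given piece and at most one enters it. □

The rest of this section is deterministic. A *nest* is a finite increasing family $(K_j)$ of nonempty compact sets in a Euclidean space. Its diameter is that of its largest set. A *chord* of $K$ is a vector $p-q$ with $p,q\in K$. A *descent* is a finite sequence $(z_0,j_0),\dots,(z_I,j_I)$ with $z_i\in K_{j_i}$ and $j_0\ge\dots\ge j_I$. We write

$$\ell_i(y)=\|z_{i+1}-y\|^2-\|z_i-y\|^2,\qquad \ell_i^+=\max(\ell_i,0).$$

A *rule* $\mu$ selects, from the terms of a descent up to index $i$, a nonnegative finitely supported measure $\mu_i$ on $K_{j_i}$. Rules are required to be Borel and to take finitely many values. The *mass* of a rule is the largest total mass of its values. Its *cost* along a descent is

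$$\mathrm{cost}(\mu)=\sum_{i<I}\int\ell_i^+\,d\mu_i .$$

Thus a rule places test points before each step and records how much the step recedes from them. Rules can be added and scaled. A rule for an interval of indices $j$ is applied to the corresponding piece of a descent, and is set to zero elsewhere. We denote the unit mass at $p$ by $[p]$.

The next lemma is a quantitative form of Opial's argument [12].

**Lemma 2.3.** *If $p,q,z_a,\dots,z_b$ lie in a set of diameter at most $D$, then*

$$\sum_{a\le i<b}|\langle z_{i+1}-z_i,p-q\rangle|\le D^2+\sum_{a\le i<b}\left(\ell_i^+(p)+\ell_i^+(q)\right).$$

*Proof.* We have $2\langle z_{i+1}-z_i,p-q\rangle=\ell_i(q)-\ell_i(p)$. Moreover,

$$\sum_{a\le i<b}|\ell_i(p)|=2\sum_{a\le i<b}\ell_i^+(p)+\|z_a-p\|^2-\|z_b-p\|^2,$$

and likewise for $q$. □

**Lemma 2.4.** *Consider a nest of diameter at most $D$ in dimension at most $n$, and let $0<\varepsilon\le D$. There is a rule $\mu$ of mass at most $6n$ such that every descent satisfies*

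$$\varepsilon^2J_\varepsilon(z)\le6nD^2+\mathrm{cost}(\mu).$$

*Proof.* We build a list of chords $p_s-q_s$ with unit directions $e_s$, treating the sets in increasing order. As long as $K_j$ has a chord of length at least $\varepsilon$ whose direction $e$ satisfies $\sum_s\langle e,e_s\rangle^2<1$, we append that chord. The Gram matrix of $H$ listed directions has trace $H$, rank at most $n$, and squared Frobenius norm at most $3H$. Hence $H^2\le3nH$, and the list never has more than $3n$ members.

Let $H_j$ be its length after $K_j$ has been treated, and put $\mu_i=\sum_{s\le H_{j_i}}([p_s]+[q_s])$. Consider non-overlapping pairs $(a,b)$ for which $w=z_b-z_a$ has norm at least $\varepsilon$. At most $3n$ of them have $H_{j_a}\ne H_{j_b}$. For each of the others, $\sum_{s\le H_{j_a}}\langle w,e_s\rangle^2\ge\|w\|^2$ by construction, so

$$\varepsilon^2\le\sum_{s\le H_{j_a}}|\langle w,p_s-q_s\rangle|\le\sum_{a\le i<b}\ \sum_{s\le H_{j_i}}|\langle z_{i+1}-z_i,p_s-q_s\rangle|.$$

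For fixed $s$, the indices $i$ with $s\le H_{j_i}$ form an interval. Summing over the pairs and using Lemma 2.3 gives $\varepsilon^2J_\varepsilon\le3n\varepsilon^2+3nD^2+\mathrm{cost}(\mu)$. □

This estimate cannot be summed over all scales. To treat the small scales, we factor out the directions in which the sets are wide. Put

$$g=20+\lceil3\log_2n\rceil,\qquad G=2^g,\qquad\Gamma=40n^2g.$$

Then $G\ge2^{20}n^3\ge350\Gamma$.

**Lemma 2.5.** *Every nest of diameter at most $D$ in dimension $d\le n$ has a rule $\mu$ of mass at most $40ngd\le\Gamma$ such that every descent satisfies*

$$\mathcal B(z)\le\Gamma D^2+\mathrm{cost}(\mu).$$

*Proof.* We use induction on $d$, the case $d=0$ being trivial. It suffices to obtain the constant $\Gamma/2$ when all sets have diameter in $(D/2,D]$. Indeed, in general we group the sets by diameters in $(2^{-l-1}D,2^{-l}D]$ and use the zero rule on singletons. Lemma 2.2(ii) then gives the constant $\frac43(\Gamma/2+1)\le\Gamma$.

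*Step 1: splitting the scales.* Let $\delta_t=DG^{-t}$, and define the Kolmogorov widths

$$\sigma_t(K)=\min_{\dim U=t}\ \max_{w\in K-K}\mathrm{dist}(w,U),$$

where $U$ ranges over linear subspaces. Let $t(j)$ be the least $t\ge1$ with $\sigma_t(K_j)\le\delta_t$. Then $t(j)\le d$, and $t(j)$ is nondecreasing in $j$. Also

$$\sigma_{t-1}(K_j)>\delta_{t-1}/2\qquad\text{for }t=t(j). \tag{1}$$

For $t=1$, this is the assumption on the diameters.

Let $z^t$ and $z^{\ge t}$ be the pieces of the descent on which $t(j_i)=t$ and $t(j_i)\ge t$. For $\varepsilon\in(\delta_t,\delta_{t-1}]$, cut $z$ into $z^{\ge t},z^{t-1},\dots,z^1$. For $\varepsilon\le\delta_d$, cut it into $z^d,\dots,z^1$. Fewer than $d$ pairs cross the cuts, so

$$\mathcal B(z)\le dD^2+\sum_{t=1}^d\int_{\delta_t}^{\delta_{t-1}}2\varepsilon J_\varepsilon(z^{\ge t})\,d\varepsilon+\sum_{t=1}^d\int_0^{\delta_t}2\varepsilon J_\varepsilon(z^t)\,d\varepsilon. \tag{2}$$

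*Step 2: large scales.* The interval $(\delta_t,\delta_{t-1}]$ consists of $g$ intervals $(\varepsilon,2\varepsilon]$, each contributing at most $3\varepsilon^2J_\varepsilon(z^{\ge t})$. Apply Lemma 2.4 to the nest $\{K_j:t(j)\ge t\}$ for each of them, and add the rules with weight 3. The first sum in (2) is then at most $18ngdD^2$ plus the cost of a rule whose mass at index $j$ is at most $18ng\,t(j)$.

*Step 3: the wide directions.* Fix a value $t$ taken by $t(j)$, and put $\delta=\delta_t$. Let $K'$ and $K''$ be the largest and the smallest sets with $t(j)=t$. Choose a $t$-dimensional subspace $U$ within distance $\delta$ of every chord of $K'$. For a unit vector $u\in U$, apply (1) to the subspace $U\cap u^\perp$. This gives a chord $w$ of $K''$ with

$$|\langle w,u\rangle|\ge G\delta/2-\delta\ge G\delta/4.$$

In particular, the projections of the chords of $K''$ span $U$.

As in the construction of barycentric spanners [1], choose chords $v_s=p_s-q_s$ of $K''$, $1\le s\le t$, maximizing $|\det(P_Uv_1,\dots,P_Uv_t)|$. By Cramer's rule, the projection of any chord of $K''$ is a combination of the $P_Uv_s$ with coefficients in $[-1,1]$. Hence the seminorm

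$$\|u\|_*=\frac4{G\delta}\sum_{s=1}^t|\langle u,v_s\rangle|$$

satisfies $\|u\|_*\ge\|u\|$ on $U$. Let $\Pi$ be the orthogonal projection onto $V=\mathrm{span}(v_1,\dots,v_t)$, and let $\Pi^\perp$ be the projection onto $V^\perp$. We claim that

$$\|\Pi u\|\le\|u\|_*\ \text{ for all }u,\qquad\|w\|\le2\delta+\|w\|_*\ \text{ for all chords }w\text{ of }K'. \tag{3}$$

Since $\|\Pi u\|_*=\|u\|_*$, the map $\Pi$ is injective on $U$, so $\Pi U=V$. Given $u$, take $u'\in U$ with $\Pi u'=\Pi u$. Then $\|\Pi u\|\le\|u'\|\le\|u'\|_*=\|u\|_*$. Next, $|\langle w-P_Uw,v_s\rangle|\le\delta^2$, so $\|w-P_Uw\|_*\le4t\delta/G\le\delta$. Thus $\|w\|\le\delta+\|P_Uw\|_*\le2\delta+\|w\|_*$, which proves (3).

Let $\lambda$ be the length of $z^t$ in $\|\cdot\|_*$, and let $\nu=\sum_s([p_s]+[q_s])$. Lemma 2.3 yields

$$\delta^2+\delta\lambda\le\frac5G\left(nD^2+\mathrm{cost}(\nu)\right). \tag{4}$$

*Step 4: small scales.* Fix a finite ordered $\delta$-net of $K'$ for $\|\cdot\|_*$. We cut $z^t$ into *cells* as follows. At the start of a cell, select the first net point $o$ with $\|z_i-o\|_*\le\delta$. Start a new cell at the first index with $\|z_i-o\|_*>2\delta$. There are at most $1+\lambda/\delta$ cells.

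By (3), the sets $K_j^o=\{y\in K_j:\|y-o\|_*\le2\delta\}$ with $t(j)=t$ have diameter at most $6\delta$. The nonempty sets $\Pi^\perp K_j^o$ form a nest in dimension $d-t$, and the projected cell is a descent in it. Take the rule given by the induction hypothesis, and lift each atom $y'\in\Pi^\perp K_j^o$ to a fixed preimage $y\in K_j^o$. Doing so in every cell defines a rule $\mu'$ of mass at most $40ng(d-t)$.

For a step inside a cell, both $\|\Pi(z_i-y)\|$ and $\|\Pi(z_{i+1}-y)\|$ are at most $4\delta$. Therefore

$$\|\Pi^\perp z_{i+1}-y'\|^2-\|\Pi^\perp z_i-y'\|^2\le\ell_i(y)+8\delta\|z_{i+1}-z_i\|_*,$$

and consequently

$$\sum_{\text{cells}}\mathcal B(\Pi^\perp\text{cell})\le36\Gamma(\delta^2+\delta\lambda)+8\Gamma\delta\lambda+\mathrm{cost}(\mu').$$

An increment $w$ with $\|w\|\ge\varepsilon$ has either $\|\Pi^\perp w\|\ge(1-\frac1{8n})\varepsilon$ or $\|w\|_*\ge\frac\varepsilon{8n}$. At most $8n\lambda/\varepsilon$ non-overlapping pairs are of the second kind, and at most $\lambda/\delta$ cross between cells. Since $(1-\frac1{8n})^{-2}\le\chi:=1+\frac1{2n}$, we get

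$$\begin{aligned}\int_0^\delta2\varepsilon J_\varepsilon(z^t)\,d\varepsilon&\le\chi\sum_{\text{cells}}\mathcal B(\Pi^\perp\text{cell})+(16n+1)\delta\lambda\\&\le70\Gamma(\delta^2+\delta\lambda)+\chi\,\mathrm{cost}(\mu')\\&\le nD^2+\mathrm{cost}(\nu+\chi\mu').\end{aligned}$$

The last line uses (4) and $G\ge350\Gamma$.

Now add all the rules. The coefficient of $D^2$ in (2) is at most $d+18ngd+nd\le\Gamma/2$. At an index with $t(j)=t\ge1$, the mass is at most

$$18ngt+2t+40\chi ng(d-t)\le20ngt+20ng+40ng(d-t)\le40ngd.\qquad\square$$

## 3 Algorithm and its oscillation analysis

**Algorithm** ([16]). Fix $x_0\in\mathbb R^n$, a batch size $N\ge1$ and deterministic step sizes $\alpha_k>0$. At iteration $k\ge1$, sample $\omega_k^1,\dots,\omega_k^N\sim\mathcal P$ and $\theta_k^1,\dots,\theta_k^N\sim\mathcal Q$, independently of each other and of the past, and set

$$x_k=x_{k-1}-\frac{\alpha_k}N\sum_{i=1}^N\nabla_xF(x_{k-1},\omega_k^i,\theta_k^i).$$

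Let $\mathcal X_k$ be the $\sigma$-algebra generated by the first $k$ iterations.

Lemma 2.1 says that a test point $y$ has expected cost at most proportional to $\mathcal F(y)$. However, $\mathcal F(x_k)$ is not monotone, so the trajectory is not a descent through the sublevel sets of $\mathcal F$. The proof of the next proposition decomposes it into descents.

**Proposition 3.1.** *Let $x=(x_k)$ be any process in $\mathbb R^n$ adapted to a filtration $(\mathcal X_k)$. Let $f:\mathbb R^n\to[0,\infty)$ be continuous, and let $\gamma_k\ge0$ be constants. Put $\phi_k(y)=(\|x_k-y\|^2-\|x_{k-1}-y\|^2)^+$, and suppose that*

$$\mathbf E[\phi_k(y)\,|\,\mathcal X_{k-1}]\le\gamma_kf(y)\quad\text{a.s.} \tag{5}$$

*for every $k\ge1$ and every $\mathcal X_{k-1}$-measurable $y$. Then*

$$\mathbf E[\mathcal B(x)]\le3500\,\Gamma\Big(\mathbf E\big[\sup_k\|x_k-x_0\|^2\big]+\sum_{k\ge1}\gamma_k\mathbf E[f(x_{k-1})]\Big).$$

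*Proof.* By monotone convergence, it suffices to treat $x=(x_0,\dots,x_T)$. Fix $\eta>0$ and put

$$h_k=\lceil\log_2(f(x_k)+\eta)\rceil,\qquad\Sigma=\sum_{k=1}^T\gamma_k\mathbf E[f(x_{k-1})+\eta].$$

Set $x_{-1}=x_0$ and $h_{-1}=-\infty$. For $-1\le s\le T$, let $e(s)$ be the first $k\in(s,T]$ with $h_k\le h_s$, or $T$ if there is none. Let $D_s=\max_{s\le k\le e(s)}\|x_k-x_s\|$.

*Step 1: the expected cost.* Suppose that, for $s\ge0$, $\mu_s$ is an $\mathcal X_s$-measurable finitely supported measure on $\{f\le2^{h_s}\}$ of mass at most $M$. We claim that

$$\mathbf E\Big[\sum_{s\ge0}\ \sum_{s<k\le e(s)}\int\phi_k\,d\mu_s\Big]\le4M\Sigma. \tag{6}$$

For $s<k\le T$, the condition $k\le e(s)$ means that $h_u>h_s$ for all $s<u<k$, so it is $\mathcal X_{k-1}$-measurable. For fixed $k$, the indices $s\geq 0$ satisfying it have distinct levels $h_s\le h_{k-1}$. The sum of $2^{h_s}$ over these indices is therefore at most $2\cdot2^{h_{k-1}}\le4(f(x_{k-1})+\eta)$. Now (5) gives (6).

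Since $D_s^2\le\sum_{s<k\le e(s)}\phi_k(x_s)$, the choice $\mu_s=[x_s]$ yields

$$\mathbf E\Big[\sum_{s\ge0}D_s^2\Big]\le4\Sigma. \tag{7}$$

*Step 2: chains.* For $t\ge0$, let $p(t)$ be the last index $p<t$ with $h_p<h_t$. The sets $Z_p=\{t:p(t)=p\}$ partition $\{0,\dots,T\}$. An index $t>p$ belongs to $Z_p$ exactly when $h_t>h_p$ and $h_t\le h_u$ for all $p<u<t$. Hence $Z_p\subset(p,e(p)]$, the levels are nonincreasing along $Z_p$, and a nonempty $Z_p$ begins with $p+1$.

Moreover, if $t<t'$ are consecutive in $Z_p$, then $t'=e(t)$. Indeed, $h_{t'}\le h_t$ gives $e(t)\le t'$, and $e(t)$ satisfies the criterion for membership in $Z_p$.

*Step 3: reduction to chains.* We show that

$$J_{3\varepsilon}(x)\le2\,\#\{s\ge0:D_s\ge\varepsilon\}+\sum_pJ_\varepsilon(x|_{Z_p}). \tag{8}$$

Take non-overlapping pairs $(a,b)$ with $\|x_b-x_a\|\ge3\varepsilon$. For each pair, let $c$ be the last minimizer of $h$ on $[a,b]$. If $c<b$, then $b\le e(c)$, so $\|x_b-x_c\|\le D_c$.

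If $c>a$, then $p=p(c)<a$. Let $a'$ be the last element of $Z_p$ not exceeding $a$. By Step 2, $e(a')\in(a,c]$, so $\|x_a-x_{a'}\|\le D_{a'}$.

Thus every pair satisfies at least one of the following:

1. $c<b$ and $D_c\ge\varepsilon$;
2. $c>a$ and $D_{a'}\ge\varepsilon$;
3. $c>a$ and $\|x_c-x_{a'}\|\ge\varepsilon$.

In the first case, different pairs give different $c$, because $c\in[a,b)$. In the second, they give different $a'$, because $e(a')\in(a,b]$. In the third, the pairs $(a',c)$ lying in the same $Z_p$ do not overlap, by the maximality of $a'$. This proves (8). Integrating it gives

$$\mathcal B(x)\le18\sum_{s\ge0}D_s^2+9\sum_p\mathcal B(x|_{Z_p}). \tag{9}$$

*Step 4: one chain.* For $t\in Z_p$, let $r_t$ be the least number in $\{\eta,2\eta,4\eta,\dots\}$ that is at least $\max_{p\le k\le t}\|x_k-x_p\|$. Then $r_t\le\max(2D_p,\eta)$. Cut $Z_p$ into pieces on which $r_t$ has a constant value $r$.

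For such a piece, let $o$ be the first point, in a fixed enumeration of $\mathbb Q^n$, with $\|o-x_p\|\le r$. The pairs $(x_t,h_t)$ of the piece form a descent in the nest

$$K_j=\{y:\|y-o\|\le2r,\ f(y)+\eta\le2^j\}.$$

Here $j$ runs over the finitely many values of $\lceil\log_2(f+\eta)\rceil$ on the ball. This nest has diameter at most $4r$.

Fix in advance a rule from Lemma 2.5 for each of the countably many pairs $(o,r)$. These rules assign to every $t$ an $\mathcal X_t$-measurable measure $\mu_t$ on $\{f\le2^{h_t}\}$ of mass at most $\Gamma$. An increment entering a piece has norm at most $2r$, and

$$\sum_r(16\Gamma+4)r^2\le92\Gamma(D_p^2+\eta^2).$$

The successor of $t$ in the chain is $e(t)$, so Lemmas 2.2(ii) and 2.5 give

$$\mathcal B(x|_{Z_p})\le92\Gamma(D_p^2+\eta^2)+\sum_{t\in Z_p}\ \sum_{t<k\le e(t)}\int\phi_k\,d\mu_t .$$

There are at most $T+1$ nonempty chains. Combining the last bound with (6), (7) and (9), we obtain

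$$\mathbf E[\mathcal B(x)]\le828\Gamma\left(\mathbf E[D_{-1}^2]+(T+1)\eta^2\right)+(72+3348\Gamma)\Sigma.$$

Letting $\eta\to0$ completes the proof. □

**Theorem 3.2.** *Assume that $S\ne\emptyset$ and $0<\alpha_k\le\overline\alpha<2/L$ for all $k$. Put $R=\mathrm{dist}_S(x_0)$ and*

$$M=\frac{c_0\,n^2\log(2n)}{(2-\overline\alpha L)^2}\,R^2,$$

*where $c_0$ is a sufficiently large absolute constant. For all families of sets, all sampling distributions and every $N$, the iterates of the Algorithm satisfy*

$$\mathbf E[V_2(x)^2]\le\int_0^\infty2\varepsilon\,\mathbf E[J_\varepsilon(x)]\,d\varepsilon\le M. \tag{10}$$

*Moreover, $\mathbf P\{\mathcal B(x)>3uM\}\le2^{-u}$ for every integer $u\ge1$.*

*Proof.* The point $x_k$ is an average of $N$ single-sample updates. By convexity of $\|\cdot\|^2$, both inequalities of Lemma 2.1 hold for it, with $F$ replaced by its batch average. The first one gives (5) with $f=\mathcal F$ and $\gamma_k=2\alpha_k/\tau$. The second one, with $z=P_S(x_0)$, gives $\|x_k-z\|\le R$ for all $k$ and

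$$2\tau\sum_k\alpha_k\mathbf E[\mathcal F(x_{k-1})]\le R^2.$$

Proposition 3.1 therefore yields $\mathbf E[\mathcal B(x)]\le3500\Gamma(4+\tau^{-2})R^2$. Since $\tau\le2$, this and Lemma 2.2(i) prove (10).

For the tail bound, we may assume $R>0$ and $M\ge4R^2$. Let $\rho_0=0$, and let $\rho_{i+1}$ be the first $k>\rho_i$ with $\mathcal B(x_{\rho_i},\dots,x_k)>2M$. Given the history up to a finite $\rho_i$, the process is again a run of the Algorithm, started within distance $R$ of $S$. By (10) and Markov's inequality, $\mathbf P\{\rho_u<\infty\}\le2^{-u}$. If $\rho_u=\infty$, Lemma 2.2(ii) applied to the pieces $[\rho_i,\rho_{i+1})$ gives $\mathcal B(x)\le u(2M+4R^2)\le3uM$. □

In particular, $\varepsilon^2J_\varepsilon\to0$ as $\varepsilon\to0$, almost surely and in mean. Note also that the times in the definition of $V_2$ may be chosen after the whole trajectory has been seen.

The same argument covers stochastic gradient descent under interpolation, and hence ordinary gradient descent.

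**Corollary 3.3.** *Let $f_\omega\ge0$ be a measurable family of convex functions on $\mathbb R^n$ with $L$-Lipschitz gradients and a common zero $z$. Let $x_k=x_{k-1}-\alpha_k\nabla f_{\omega_k}(x_{k-1})$, with i.i.d. $\omega_k$ and deterministic $0<\alpha_k\le1/L$. Then $\mathbf E[\mathcal B(x)]\le c_0n^2\log(2n)\|x_0-z\|^2$.*

*Proof.* Convexity and $\|\nabla f_\omega\|^2\le2Lf_\omega$ give $\phi_k(y)\le2\alpha_kf_{\omega_k}(y)$. The standard inequality $\langle\nabla f_\omega(x),x-z\rangle\ge f_\omega(x)+\frac1{2L}\|\nabla f_\omega(x)\|^2$ gives

$$\|x_k-z\|^2\le\|x_{k-1}-z\|^2-2\alpha_kf_{\omega_k}(x_{k-1}).$$

Apply Proposition 3.1 with $f=\mathbf E[f_\omega]$ and $\gamma_k=2\alpha_k$. □

## 4 Examples

In this section $A=0$ and $Q_j=\mathbb R^m$, so $L=1$. The batch size $N$ and the constant step $\alpha\in(0,1)$ are arbitrary but fixed. Any probability not assigned to the listed sets is given to the set $\mathbb R^n$.

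**Example 4.1.** *Let $b_s\ge0$ and $\sum_{s\ge1}b_s<\infty$. There is a consistent problem in $\mathbb R^2$, defined by countably many half-planes, and a starting point such that*

$$\mathbf E\big[\#\{k:\|x_k-x_{k-1}\|\ge2^{-s}\}\big]\ge b_s4^s\qquad\text{for all }s\ge1.$$

*Proof.* We may assume $b_s\ge4^{-s}$. Split the positive integers into consecutive finite blocks $I_1,I_2,\dots$ such that the sums $B_l=\sum_{s\in I_l}b_s$ satisfy $\sum_l\sqrt{B_l}<\infty$. Put

$$K=4N/\alpha,\qquad\Delta_l=8K\sqrt{B_l},\qquad\xi_l=\sum_{l'>l}\Delta_{l'},\qquad y_l=(\xi_{l-1},0),\qquad x_0=y_1.$$

For $s\in I_l$, let $c_s=K2^{-s}/\Delta_l\le1/8$ and

$$C_s^\pm=\{(\xi,\zeta):\pm\zeta\ge c_s(\xi-\xi_l)\}.$$

We call these the sets of stage $l$. All of them contain the origin. Give each of $C_s^\pm$ the probability $p_s=2b_s4^s/T_l$, where $T_l$ is an integer to be chosen, and let $\pi_l$ be the total probability of stage $l$. We will choose $T_l$ and times $k_l$ so that

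$$\mathbf E\|x_{k_l}-y_l\|^2\le K^2B_l,\qquad\mathcal F(y_l)\le3K^2B_l/T_l. \tag{11}$$

Take $k_1=0$. For $l\ge2$, first replace all sets of stages $\ge l$ by $\mathbb R^2$. The cone $W=\{|\zeta|\le\xi-\xi_{l-1}\}$ contains $x_0$ and is then invariant. Indeed, a nontrivial projection onto a set $C_s^+$ of stage $l'<l$ does not decrease $\xi+\zeta$, and if it ends with $\zeta>0$, then $\zeta=c_s(\xi-\xi_{l'})\le\xi-\xi_{l-1}$. The sets $C_s^-$ are symmetric, and each iterate is a convex combination of the previous one and its projections.

For a finite consistent family with positive probabilities and a constant step below $1/L$, the iterates converge almost surely to a common point ([16, Lemma 2.2 and Theorem 3.3]). The only common point in $W$ is $y_l$. The iterates are bounded by $\|x_0\|$, so we can choose $k_l$ with $\mathbf E\|x_{k_l}-y_l\|^2\le K^2B_l/2$ in the truncated problem. The full problem has the same first $k_l$ iterates, except with probability at most $Nk_l\sum_{l'\ge l}\pi_{l'}$. Hence the first inequality in (11) holds once $\sum_{l'\ge l}\pi_{l'}$ is below a threshold determined by $T_1,\dots,T_{l-1}$.

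In $\mathcal F(y_l)$, the stages before $l$ contribute nothing, and stage $l$ contributes at most $\sum_{s\in I_l}p_sK^24^{-s}=2K^2B_l/T_l$. Later stages contribute at most $\|y_l\|^2\sum_{l'>l}\pi_{l'}$. So the second inequality holds once this last sum is below a threshold determined by $T_l$. All requirements are met by choosing $T_1,T_2,\dots$ successively large enough, with $\pi_1\le1/4$ and $\pi_{l+1}\le\pi_l/2$.

For $k_l\le k<k_l+T_l$, Lemma 2.1 and (11) give $\mathbf E\|x_k-y_l\|^2\le7K^2B_l$. Thus $\|x_k-y_l\|\le\Delta_l/2$ with probability at least $1/2$. On this event, for $s\in I_l$, both projections $P_{C_s^\pm}(x_k)$ lie within $3\Delta_l/4$ of $y_l$. Their first coordinates are at least $\xi_l+\Delta_l/4$, so they are at least $c_s\Delta_l/2=K2^{-s}/2$ apart.

Fix all samples of the next batch except the first. The outcomes $C_s^+$ and $C_s^-$ for that sample give values of $x_{k+1}$ at least $2\cdot2^{-s}$ apart, so one of them gives a step of length at least $2^{-s}$. The expected number of such steps is therefore at least $T_lp_s/2=b_s4^s$. □

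Together with Theorem 3.2, this gives an exact answer to the question of the introduction.

**Corollary 4.2.** *Let $(\varphi_s)_{s\ge1}$ be nonnegative numbers. There is a consistent problem (SSF), in some dimension, and a run of the Algorithm with $\sup_k\alpha_k<2/L$ such that $\mathbf E[J_{2^{-s}}]\ge\varphi_s$ for all $s$, if and only if $\sum_s4^{-s}\varphi_s<\infty$.*

*Proof.* Necessity follows from (10) and Lemma 2.2(i). Sufficiency is Example 4.1. □

Taking $b_s=s^{-2}$ in Example 4.1 gives $\mathbf E\sum_k\|x_k-x_{k-1}\|^p=\infty$ for every $0<p<2$. So the exponent 2 of the variation in (10) cannot be lowered.

The next example uses a path through the coordinate vectors, an idea due to Hundal [5].

**Example 4.3.** *For every $n\ge2$, there is a consistent problem in $\mathbb R^n$ with finitely many sets, and a starting point with $R\le1$, such that $\mathbf E[V_2(x)^2]\ge(n-1)/2$.*

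*Proof.* Fix a large integer $q$. For $1\le i<n$ and $\psi\in\{\frac\pi{2q},\frac{2\pi}{2q},\dots,\frac\pi2\}$, consider the cones

$$\{y\ge0:y_1=\dots=y_{i-1}=0,\ y_{i+1}\cos\psi\ge y_i\sin\psi\}.$$

In lexicographic order they form a decreasing family $C_1\supset C_2\supset\cdots$. Let $C_0=\mathbb R^n$, $x_0=u_0=e_1$ and $u_l=P_{C_l}(u_{l-1})$. Each projection rotates the point by $\frac\pi{2q}$ and multiplies its norm by $\cos\frac\pi{2q}$. For large $q$, the points $u_l$ thus visit multiples of $e_1,\dots,e_n$ in order, each of norm at least $0.9$. Consecutive visits are more than $1.2$ apart.

Fix an integer $H$, and choose successively the probability of $C_l$ small and then a time $k_l$ large, with $k_0=0$. In this way we can ensure that, with probability at least $1/2$, every $C_l$ is never drawn up to time $k_{l-1}$ and is drawn in at least $H$ iterations of $(k_{l-1},k_l]$.

On this event, an orbit started at $u_{l-1}$ at time $k_{l-1}$ stays on the segment $[u_{l-1},u_l]\subset C_{l-1}$ until time $k_l$, and ends within $(1-\alpha/N)^H$ of $u_l$. Each iteration is nonexpansive, so $\|x_{k_l}-u_l\|\le l(1-\alpha/N)^H$. This is at most $0.1$ for large $H$, and then $V_2(x)^2\ge n-1$. □

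**Remark 4.4.** Theorem 3.2 fails if the sets are chosen in an arbitrary order. Project successively onto lines through the origin of $\mathbb R^2$, turning by the angle $1/k$ at step $k$. Since $\prod_k\cos(1/k)>0$, the iterates circle the origin forever at a distance bounded away from zero.

## 5 Conclusion

For consistent problems in finite dimension and step sizes bounded away from $2/L$, the numbers $4^{-s}\mathbf E[J_{2^{-s}}]$ are summable, and they can exceed any prescribed summable sequence. The bound on their sum does not depend on the sets, the sampling distributions or the batch size. For a fixed value of $\overline\alpha L$, the best constant in (10) has order between $n$ and $n^2\log(2n)$. We have not determined its exact order, and we make no claim about inconsistent problems.
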